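# Unsupervised Translation in Polynomial Time for Arbitrary Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldwasser, Gruber, Kalai and Paradise showed that a little shared "nonsense" determines the translation between two languages without parallel data, and asked whether that translation can be found efficiently. We give a polynomial-time algorithm for word-for-word translation that assumes no structure in either language. The two grammars are arbitrary sets of fixed-length sentences, each known to the learner in its own vocabulary. At any fixed nonsense rate, it suffices that the source covers a constant fraction of the target and has $n^{1+\gamma}$ sentences over $n$ words. With high probability, every dictionary entry the algorithm outputs is correct, however little the languages share. The main ingredient aligns two noisy graphs at any constant correlation, even when their topologies are worst-case and differ from each other.

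## 1 Introduction

Unsupervised machine translation (UMT) seeks a translator given source text and a prior over plausible translations. Motivated by animal communication, Goldwasser et al. [GGKP23] proved that maximum likelihood solves this problem in two randomized models of language. Their estimator searches all translators, and there are $n!$ of these even for word-for-word translation. They left open whether UMT can be efficient, and asked in particular for an efficient algorithm in one of their models.

Their common nonsense model is the natural test, because its languages are chosen by an adversary and then only slightly perturbed. Without the perturbation, finding a plausible dictionary is NP-hard: two-word sentences already encode the search for a clique on half the nodes of a graph.

**Challenges.** The first challenge is *domain gap*. The source may use only a small part of the target, so word frequencies and contexts need not agree.

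The second is *worst-case structure*. Published algorithms that match graphs at weak correlation use the homogeneity of a random model. An arbitrary language may be sparse, irregular and full of bottlenecks.

The third is *trust*. A learner without parallel data cannot check its guesses against ground truth, so it should abstain when the evidence is insufficient.

### 1.1 Framework and results

Sentences are strings of $\ell$ words from a vocabulary $W$ of size $n$. An unknown bijection $\star$ maps source words to $W$, and the ground-truth translator $f_\star$ applies it to each word.

**Common nonsense model.** An adversary chooses $T\subseteq P\subseteq W^\ell$. Each sentence is then independently declared nonsense with probability $\alpha$, and $S$ denotes the set of remaining sentences. The source language $\mu$ is uniform on $f_\star^{-1}(T\cap S)$, and the prior $\rho$ is uniform on $P\cap S$. We call $f_\star^{-1}(T)$ and $P$ the *grammars*.

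**Theorem 1.1** (Theorem 3.1, simplified). *Fix $\ell\ge2$ and $\alpha,\gamma,\delta,\varepsilon\in(0,1)$. Suppose that $|T|\ge\delta|P|$ and $|T|\ge n^{1+\gamma}$. Given the two grammars, samples from $\mu$ and oracle access to $\rho$, a polynomial-time algorithm finds a translator of error at most $\varepsilon$ with probability $1-o(1)$.*

Knowledge of the grammars is an assumption that [GGKP23] do not make. It says that the learner can recognize well-formed sentences in each language separately. It becomes unnecessary if nonsense is merely less likely than sense, since the data then reveal the grammars.

**Knowledge graph model.** Here the source is a noisy copy of an unknown $r$-node part of a random $n$-node digraph.

**Theorem 1.2** (Theorem 3.2, simplified). *If $r=\Omega(n)$, the agreement is any positive constant, and the known edge density lies in $[n^{\gamma-1},0.99]$, then the whole dictionary can be recovered in polynomial time.*

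**Contributions.** Both results follow from one theorem (Theorem 2.2), which also allows non-uniform frequencies and partial overlap. It translates all but an additive $\varepsilon$ of the common ground between two languages.

We amplify weak correlation by counting paths attached to a constant number of guessed seeds, as Huang, Jiao, Li and Li [HJLL26] do in dense random geometric graphs. Two new facts make this work for every topology. In any graph of polynomial degree, random walks of a suitable constant length remain spread out after both endpoints are fixed (Lemma A.5). Moreover, counts built from such walks are nearly Gaussian (Lemma A.3). The exponent of the running time is very large, and the algorithm is not practical.

**Organization.** Section 2 states the general theorem, Section 3 applies it, and Section 4 discusses its hypotheses. Proofs are in Appendices A–C. Related and future work are in Appendices D and E.

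## 2 The General Framework

**Signals.** Each language assigns to each sentence a number measuring how far it deviates from a known baseline, such as the grammar. Common ground is correlation between these deviations.

**Definition 2.1** (Signal pair). A *$\gamma$-diffuse signal pair* is a family of real random pairs $(A_y,B_y)$, independent over $y\in W^\ell$, such that:

1. $\mathbb E A_y=\mathbb E B_y=0$, $\ \sum_y\operatorname{Var}A_y\le1$ and $\sum_y\operatorname{Var}B_y\le1$;
2. $|A_y|,|B_y|\le n^{-(1+\gamma)/2}$;
3. $c(y):=\mathbb E[A_yB_y]\ge0$.

We call $c(y)$ the *common ground* of $y$. By Cauchy–Schwarz, $\sum_yc(y)\le1$.

**The learner.** The input consists of the value and variance of $A_{f_\star(x)}$ for each source sentence $x$, and the value and variance of $B_y$ for each $y$. Neither $c$ nor $\star$ is given. Words without a counterpart are handled by padding the vocabularies with unused words. Running time counts arithmetic operations on real numbers, including square roots.

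**Theorem 2.2** (Efficient translatability). *Fix $\ell\ge2$ and $\gamma,\varepsilon\in(0,1]$. There is a randomized algorithm, running in time $n^{(2/\varepsilon)^{C}}$ with $C=C(\ell,\gamma)$, that outputs a partial dictionary. For all large $n$ and every $\gamma$-diffuse signal pair, there is a set $W^\circ\subseteq W$ with*
$$\sum_{y\notin (W^\circ)^\ell}c(y)\le\varepsilon$$
*such that, with probability $1-n^{-\omega(1)}$:*

- *(Soundness) every entry of the dictionary agrees with $\star$;*
- *(Completeness) every word of $W^\circ$ has an entry.*

*Any permutation of $W$ that preserves the variances and $c$ also preserves $W^\circ$.*

## 3 Models of Language: Applying the Framework

### 3.1 Common nonsense

We allow nonsense to be down-weighted by a factor $\kappa\in[0,1/2]$. Give weight $1$ to sentences in $S$ and weight $\kappa$ to the rest. Let $\tau$ and $\rho$ be these weights normalized over $T$ and $P$, and let $\mu(x)=\tau(f_\star(x))$. The model of [GGKP23] is $\kappa=0$. The error of a translator $f$ is $\Pr_{x\sim\mu}[f(x)\ne f_\star(x)]$.

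**Theorem 3.1** (Efficient translatability in the CN model). *Fix $\ell\ge 2$ and $\gamma,\delta,\varepsilon\in(0,1]$. Let $T\subseteq P\subseteq W^\ell$ satisfy $|T|\ge\delta|P|$ and $\alpha(1-\alpha)|T|\ge n^{1+\gamma}$. Suppose that either*

- *$\kappa=0$ and the grammars are given, or*
- *$\kappa\ge n^{-O(1)}$.*

*Given $\alpha$, samples from $\mu$ and oracle access to $\rho$, a polynomial-time algorithm outputs a translator of error at most $\varepsilon$ with probability $1-o(1)$.*

### 3.2 Random knowledge graphs

The set $P\subseteq W^2$ contains each pair independently with probability $p$, and $R\subseteq W$ is a random set of $r$ nodes. Independently for each $y\in R^2$, membership in $T$ copies membership in $P$ with probability $\alpha$, and is otherwise decided by a fresh $p$-biased coin. The source has $r$ words, which $\star$ maps onto $R$, and $\mu$ is uniform on $f_\star^{-1}(T)$. The prior takes one value on $P$ and a smaller value elsewhere.

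**Theorem 3.2** (Efficient translatability in the KG model). *Fix $\gamma,\delta\in(0,1]$. Suppose that $r\ge\delta n$, $\alpha\ge\delta$ and $np(1-p)\ge n^\gamma$. Given $p$, samples from $\mu$ and oracle access to $\rho$, a polynomial-time algorithm outputs $\star$ with probability $1-o(1)$.*

### 3.3 Non-uniform and partially overlapping languages

Let $\tau_0,\rho_0$ be arbitrary sentence frequencies, each known in its own language. Suppose each language labels each sentence with an observed unbiased sign. The two signs of a sentence have correlation $\alpha$, and different sentences are independent.

Let $A_y$ and $B_y$ be these signs multiplied by $\sqrt{\tau_0(y)}$ and $\sqrt{\rho_0(y)}$. On each side, discard sentences of frequency above $n^{-1-\gamma}$. Sentences retained on both sides have $c(y)=\alpha\sqrt{\tau_0(y)\rho_0(y)}$. Among those with $\rho_0(y)\ge\delta\tau_0(y)$, Theorem 2.2 therefore leaves $\tau_0$-mass at most $\varepsilon/(\alpha\sqrt\delta)$ untranslated. Neither language needs to contain the other.

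## 4 Discussion

The statistical bounds of [GGKP23] tolerate an enormous domain gap. Our algorithm needs the gap to be bounded, and it needs polynomially many sentences per word. There is evidence that both restrictions are inherent, already for the graph problem of Lemma A.1.

- The planted random subgraph conjecture [ABI+23, BJRZ24] says that a random induced subgraph on $n^{1-\Omega(1)}$ nodes of $G(n,1/2)$ cannot be efficiently distinguished from an independent graph. It rules out polynomially small $\varepsilon$.
- Low-degree lower bounds [DDL23] indicate hardness at small constant correlation when the average degree is $n^{o(1)}$.

We prove no new lower bound here.

**Judging success.** Soundness does not depend on the amount of common ground. If the two signals are independent, every bijection is a valid ground truth, so with high probability the algorithm outputs nothing. Within the framework, a learner can therefore trust each entry without knowing in advance whether translation is possible. This guarantee does rely on correct baselines and on independence across sentences.

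## A Aligning Two Weighted Graphs

Theorem 2.2 rests on the following main lemma, which we prove first.

Let $V$ be a set of $N$ nodes and let $\lambda>0$. An *edge* is any two-element subset of $V$. Each edge $e$ carries a random pair $(A_e,B_e)$, independently of the other edges. This pair is a finite sum of independent mean-zero pairs whose entries are at most $\sqrt\lambda$ in absolute value. Write $v_A(e),v_B(e)$ for the variances and $c(e)$ for the covariance. Assume that $c(e)\ge0$, $\sum_e v_A(e)\le1$ and $\sum_e v_B(e)\le1$.

**Lemma A.1.** *Fix $\gamma,\varepsilon\in(0,1]$. There is an algorithm that receives $\lambda$, $(B,v_B)$, and $(A,v_A)$ with its nodes renamed, and runs in time $N^{(2/\varepsilon)^{C(\gamma)}}$. With probability $1-N^{-\omega(1)}$, it outputs only correctly matched pairs, and it matches every node of a set $V^\circ$ defined in terms of $(\lambda,v_A,v_B,c)$ alone. For large $N$, every $U\subseteq V$ with $\lambda|U|\le N^{-\gamma}$ satisfies*
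$$\sum\bigl\{c(e):\ e\subseteq U,\ c(e)\le\lambda,\ e\not\subseteq V^\circ\bigr\}\le\varepsilon.\tag{1}$$

The algorithm ignores node names, so in the analysis the true matching is the identity. Throughout, $N$ is large in terms of $\gamma$ and $\varepsilon$.

### A.1 Proof overview

Fix a *hub* $u$, and sample nodes by independent $t$-step random walks from it. For a stationary hub, any two samples are distributed as the two ends of a $2t$-step walk. So if walks are treated as edges, the samples form a dense graph, however sparse the original graph is.

In this dense graph we count paths of $D$ nodes, attaching the nodes to $K$ guessed seeds. There are about $K^D$ ways to attach them, and each way gives a count. The two graphs agree on a typical count with correlation $e^{-O(D)}$, where the constant does not depend on $K$. For large $K$, the number of counts outweighs this loss.

This requires the counts to be nearly independent, which fails if the walks between two nodes all pass through one bottleneck. The algorithm discards such walks. We show that the remaining walks give nearly Gaussian counts, and that for a suitable $t$ most walks remain.

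### A.2 The algorithm

Set
$$\eta=\varepsilon/20,\quad \zeta=N^{-\gamma/4},\quad b=2\lceil3/\gamma\rceil,\quad H=\lceil10^4b/\gamma\rceil,\quad D=\lceil5\ln\ln N\rceil.$$
The algorithm tries every $t$ with $2t\in\{b,b^2,\dots,b^H\}$, so $t\ge3$. For each $t$, set
$$K=\lceil9\eta^{-18t}\rceil,\qquad M=K^{D-2},\qquad \Delta=\sqrt M\,(\ln N)^5.$$
Note that $M$ is polylogarithmic in $N$.

**Bridges.** For nonnegative edge weights $v$, let $d_v(i)=\sum_kv(ik)$ and $Q_v(i,k)=v(ik)/d_v(i)$, with $0/0=0$. A walk $p=(p_0,\dots,p_{2t})$ along edges of positive weight has *bridge probability*
$$\beta_v(p)=\frac{\prod_{e\in p}v(e)}{Z_v(p_0,p_{2t})\prod_{0<a<2t}d_v(p_a)},\qquad Z_v(k,k')=d_v(k)\,Q_v^{2t}(k,k').$$
This is its probability under $Q_v$, conditioned on its ends.

For $I\subseteq\{1,\dots,2t-1\}$, let $\beta_v(p;I)$ be the probability that a bridge with the same ends agrees with $p$ at the positions in $I$. Let $E(p,I)$ be the steps of $p$ both of whose positions lie in $I\cup\{0,2t\}$. Call $p$ *spread* for $v$ if
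$$\beta_v(p;I)\le\zeta\prod_{e\in E(p,I)}\min\{1,v(e)/\lambda\}\quad\text{for all }I\ne\emptyset.$$

**The template.** The template is a tree with *spine nodes* $k_0,\dots,k_D$. Consecutive spine nodes are joined by a path of length $2t$. Each of $k_3,\dots,k_D$ also has a *leg*, a path of length $2t$ ending in a leaf. These $2D-2$ paths are the *segments*, and together they have $L=2t(2D-2)=O(\log\log N)$ edges. Non-leaves are called *inner* nodes.

Fix a hub $u$, distinct seeds $s_1,\dots,s_K$, and a root $i$ that is not a seed. An *embedding of type* $g=(g_3,\dots,g_D)\in[K]^{D-2}$ is a map $\psi$ from the template to $V$ such that:

- $\psi(k_0)=i$, and the leg of $k_a$ ends at $s_{g_a}$;
- the inner nodes have distinct images, none of which is the root or a seed;
- every segment is mapped to a spread walk.

The weight of $\psi$ is
$$\omega_v(\psi)=\prod_{a=1}^D\min\{Q_v^t(u,\psi(k_a)),\zeta\}\prod_{\text{segments }p}\beta_v(\psi(p)).$$

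**Signatures.** We use color-coding [AYZ95]. Draw $N$ independent uniform colorings of $V$, with one color for each inner node. A coloring *fits* $\psi$ if $\psi(z)$ has color $z$ for every inner node $z$. Let $\chi(\psi)$ be the number of fitting colorings divided by $3/2$ times its expectation.

That expectation is at least $NL^{-L}\ge\sqrt N$. By Chernoff and union bounds, with probability $1-N^{-\omega(1)}$ all values $\chi(\psi)$ lie in $[1/3,1]$. We fix such colorings for each graph. Define the *signature*
$$\Phi^A_g(i)=\sum_{\psi\text{ of type }g}\chi(\psi)\sqrt{\omega_{v_A}(\psi)}\prod_{e\in\psi}\frac{A_e}{\sqrt{v_A(e)}},$$
and define $\Phi^B_g(j)$ in the same way.

For a single coloring, the images of inner nodes are automatically distinct. The sum is then computed by enumerating walks of length $2t$ and using dynamic programming along the spine.

**Output.** The algorithm tries every $t$ and every choice of hub and seeds in each graph. It outputs $(i,j)$ whenever
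$$\operatorname{score}(i,j):=\sum_g\Phi_g^A(i)\,\Phi_g^B(j)>\Delta.$$
The running time is $N^{O(K+t)}$, as claimed.

### A.3 Concentration of the scores

**Lemma A.2.**

*(a) The edge set of an embedding determines its root, even if the seeds are unknown. Given the seeds, it determines the embedding and its type.*

*(b) Fix the hub, seeds, root and type. The embeddings have total weight at most $1$. Let $I$ be a nonempty set of inner nodes, and let $J$ be a set of template edges whose inner endpoints all lie in $I$. Then the embeddings with prescribed values on $I$ have total weight at most $\zeta\prod_{e\in J}v(\psi(e))/\lambda$.*

*Proof.* (a) In the image graph, the root has degree one and lies at distance $6t$ from the nearest node of degree at least three. Any other node of degree one is a seed used once, and it lies within distance $4t$ of such a node. This identifies the root. Now follow the image from the root. At each branching, the leg is the branch that reaches a seed after $2t$ steps.

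(b) Fix the images of the spine nodes and sum over each segment separately, dropping the distinctness requirement. Each segment contributes at most $1$. If its interior meets $I$, then by spreadness it contributes at most $\zeta$ times the product of $v(\psi(e))/\lambda$ over its edges in $J$. Every edge of $J$ lies in such a segment.

Now sum over the spine. A spine node contributes at most $\zeta$ if it is in $I$, and at most $1$ otherwise. If $I\neq\emptyset$, at least one factor $\zeta$ appears. ∎

We use standard facts about joint cumulants, written $\operatorname{cum}$. They are multilinear and additive over independent summands. They vanish when their arguments split into two independent groups. Summing over set partitions $\mathcal P$,
$$\mathbb E\prod_aX_a=\sum_{\mathcal P}\prod_{F\in\mathcal P}\operatorname{cum}(X_a:a\in F),$$
$$\operatorname{cum}(X_1,\dots,X_r)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{F\in\mathcal P}\mathbb E\prod_{a\in F}X_a.$$
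Finally, the joint cumulant of $r$ products of variables equals the first sum restricted to *connected* partitions, meaning those whose blocks link all $r$ products together [LS59].

**Lemma A.3.** *Fix $t$ and let $3\le r\le5\ln N$. Any $r$ signatures, from either graph and with any hubs, seeds, roots and types, have joint cumulant at most $M^{-r}$ in absolute value.*

*Proof.* Each signature has $L$ *slots*, one for each template edge. Expand the cumulant over embeddings $\psi_1,\dots,\psi_r$ and connected partitions of the $rL$ slots. In a nonzero term, every block has at least two slots, and all its slots are mapped to the same edge. In particular, a block has at most one slot from each signature. Fix a partition with these properties.

*Step 1: ordering the signatures.* Call two signatures neighbors if they share a block. If a signature had only one neighbor, their common blocks would use all $L$ slots of both. The two would then be disconnected from the rest. So every signature has at least two neighbors.

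In a random order, a signature lies between two given neighbors with probability $1/3$. We can therefore fix an order in which at least $r/3$ signatures have both an earlier and a later neighbor. Call the first slot of each block *opening*, the last *closing*, and the others *middle*.

*Step 2: bounding one block.* Consider a block of size $h\le r$ on the edge $e$, and one independent summand of $(A_e,B_e)$. Let $\sigma,\sigma'$ be the standard deviations of this summand in the opening and closing slots. By the second displayed formula, its cumulant is at most $h^{2h}\lambda^{(h-2)/2}\sigma\sigma'$ in absolute value.

Add up the summands using Cauchy–Schwarz, and divide by the standard deviations of all $h$ slots. The standardized variables of the block then have cumulant at most
$$r^{2h}\prod_{\text{middle slots}}\sqrt{\lambda/v(e)}$$
in absolute value, where $v$ is $v_A$ or $v_B$ according to the slot.

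*Step 3: a product of matrices.* An embedding is determined by the edges assigned to its slots. Hence the partition contributes at most $r^{2rL}$ times
$$\sum_{\text{assignments of edges to blocks}}\ \prod_{a=1}^r\Bigl(\sqrt{\omega(\psi_a)}\prod_{\text{middle slots of }a}\sqrt{\lambda/v(e)}\Bigr),\tag{2}$$
where a factor is zero if its edges do not form an embedding.

For fixed middle edges, view the $a$-th factor as a matrix $\mathbf G_a$. Its rows are indexed by the opening edges and its columns by the closing edges. Evaluate (2) from $a=1$ to $r$, maintaining a vector indexed by the edges of the blocks that are currently open. Step $a$ applies a block-diagonal matrix whose diagonal blocks are matrices $\mathbf G_a$. The process starts and ends with a scalar. So (2) is at most $\prod_a\max\|\mathbf G_a\|_{\rm op}$, where the maximum is over middle edges.

*Step 4: the norms.* By Lemma A.2(b), $\|\mathbf G_a\|_F\le1$ when $a$ has no middle slot. When it has one, $\|\mathbf G_a\|_F^2\le2^L\zeta$, where $2^L$ accounts for the orientations of the middle edges.

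Suppose $a$ has no middle slot but has both opening and closing slots. Since the template is a tree, some inner node $z$ meets an opening edge and a closing edge. Split $\mathbf G_a$ into four matrices according to whether $\psi(z)$ is the smaller or larger endpoint of each of these two edges, in some fixed order on $V$. In each of the four, both the row and the column of a nonzero entry determine $\psi(z)$. Each is therefore block-diagonal, with blocks of Frobenius norm at most $\sqrt\zeta$. Thus $\|\mathbf G_a\|_{\rm op}\le4\sqrt\zeta$.

So all the norms are at most $1$, and at least $r/3$ of them are at most $2^L\sqrt\zeta$. There are at most $(rL)^{rL}$ partitions, and the cumulant is at most
$$\bigl((rL)^{3L}\,2^L\,\zeta^{1/6}\bigr)^r=\bigl(N^{-\gamma/24+o(1)}\bigr)^r\le M^{-r}.\qquad∎$$

**Lemma A.4.** *Suppose that $i\ne j$, or that $i=j$ and both graphs use the same hub and seeds. With probability $1-N^{-\omega(1)}$, $\operatorname{score}(i,j)$ differs from its mean by less than $\Delta$. If $i\ne j$, the mean is zero.*

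*Proof.* Monomials with different edge sets are uncorrelated. By Lemma A.2, the signatures in the score have mean zero and variance at most $1$, and any two of different types are uncorrelated. If $i\neq j$, then $\Phi_g^A(i)$ and $\Phi_g^B(j)$ are also uncorrelated, so the score has mean zero.

Let $q=2\lceil\ln N\rceil$. Expand the $q$-th central moment over types $g^1,\dots,g^q$ and partitions of the $2q$ factors $\Phi^A_{g^a}(i),\Phi^B_{g^a}(j)$. Singleton blocks vanish. Centering removes exactly the partitions in which the two factors of some index $a$ form a block.

Fix a remaining partition, and let $x$ be the number of factors in blocks of size at least three. By Lemma A.3, each term is at most $M^{-x}$ in absolute value.

Join two indices if a block of size two links their factors. In a nonzero term, the type is constant on each component. At most $x$ components contain a factor from a larger block. Every other component has at least two indices, so there are at most $q/2$ of them. The partition therefore contributes at most $M^{x+q/2}M^{-x}=M^{q/2}$.

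The central moment is thus at most $(2q)^{2q}M^{q/2}$. By Markov's inequality, the failure probability is at most $(4q^2/\ln^5N)^q=N^{-\omega(1)}$. ∎

### A.4 Random walks avoid bottlenecks

The next lemma assumes nothing about expansion or regularity. Put $\xi=N^{-\gamma}/\eta$.

**Lemma A.5.** *Let $c$ be nonnegative edge weights, not all zero, with $c(e)\le\lambda$ and $Q_c(i,k)\le\xi\,c(ik)/\lambda$ for all edges. For some $2t\in\{b,\dots,b^H\}$, the following holds with probability at least $0.999$ over a stationary $Q_c$-walk $p$ of length $2t$. The nodes of $p$ are distinct, and*
$$\beta_c(p;I)\le N^{-\gamma/2}\prod_{e\in E(p,I)}c(e)/\lambda\quad\text{for all }I\ne\emptyset.\tag{3}$$

*Proof.* Write $Q=Q_c$, and use the stationary distribution $\pi\propto d_c$. For $s\ge1$, all entries of $Q^s$ are at most $\xi$. So $p$ repeats a node with probability $o(1)$.

Let $G_s(x,y)=Q^s(x,y)/\pi(y)$, which is symmetric by reversibility. The mutual information $\mathcal I_s=\mathbb E\ln G_s(p_0,p_s)$ lies in $[0,\ln N]$. Hence some $s\in\{1,b,\dots,b^{H-1}\}$ satisfies
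$$\mathcal I_s-\mathcal I_{bs}\le(\ln N)/H.$$
Take $2t=bs$, and cut $[0,2t]$ into $b$ *windows* of length $s$.

For an interval $F=[a,a']$ of positive length, put $G(F)=G_{a'-a}(p_a,p_{a'})$. Write $G_*=G([0,2t])$. We claim that
$$\mathbb E\,[G(F')/G(F)]\le1\qquad\text{whenever }F\subseteq F'.\tag{4}$$
Indeed, dividing by $G(F)$ replaces the joint law of the ends of $F$ by a measure dominated by $\pi\otimes\pi$. Under $\pi\otimes\pi$, walking outward to the ends of $F'$ again gives $\pi\otimes\pi$, under which $G(F')$ has mean one.

For a window $F$, let $Y=\ln(G(F)/G_*)$. Then $\mathbb EY\le(\ln N)/H$, and $\mathbb Ee^{-Y}\le1$ by (4). It follows that $\mathbb E\max\{Y,0\}\le(\ln N)/H+1$. By Markov's inequality, some window has $G(F)>N^{\gamma/8}G_*$ with probability at most $8b/(\gamma H)+o(1)\le 0.0008+o(1)$.

By (4), with probability $1-o(1)$ we also have $G(F')\le N^{\gamma/8}G(F)$ for all nested intervals. Finally, $Q^{2t}(p_0,p_{2t})\ge N^{-2}$ with probability at least $1-1/N$.

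Assume that none of these estimates fails. Every interval $F'$ of length at least $2s$ contains a window, so $G(F')\le N^{\gamma/4}G_*$. The positions in $I$ cut $[0,2t]$ into $|I|+1$ *gaps*, and the gaps of length one are the steps in $E(p,I)$.

**Case 1: $|I|<b/2$.** The longest gap has length at least $2s\ge2$. By the Markov property,
$$\beta_c(p;I)=\frac1{G_*}\prod_{a\in I}\pi(p_a)\prod_{\text{gaps }F}G(F).$$
Pair each $a\in I$ with its adjacent gap on the side away from the longest gap. The resulting product $\pi(p_a)G(F)$ is a transition probability. It is at most $\xi$, and at most $\xi c(e)/\lambda$ if $F$ is a single step $e$. The remaining factor, $G(\text{longest gap})/G_*$, is at most $N^{\gamma/4}$. Since $\xi N^{\gamma/4}\le N^{-\gamma/2}$, we obtain (3).

**Case 2: $|I|\ge b/2\ge3/\gamma$.** Write $\beta_c(p;I)$ as the product of the transition probabilities across the gaps, divided by $Q^{2t}(p_0,p_{2t})$. This is at most $\xi^{3/\gamma}N^2\prod_{e\in E(p,I)}c(e)/\lambda$. Since $\xi^{3/\gamma}N^2=O(1/N)$, we again obtain (3). ∎

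### A.5 Proof of Lemma A.1

For a root $i$, and a choice of $t$, hub and seeds common to both graphs, let
$$\Lambda(i)=\sum_g\sum_\psi\sqrt{\omega_{v_A}(\psi)\,\omega_{v_B}(\psi)}\prod_{e\in\psi}\frac{c(e)}{\sqrt{v_A(e)v_B(e)}},$$
where $\psi$ ranges over maps that are embeddings of type $g$ for both graphs. All terms are nonnegative. By Lemma A.2(a) and $\chi\ge1/3$, we have $\mathbb E\operatorname{score}(i,i)\ge\Lambda(i)/9$.

Let $V^\circ$ be the set of nodes $i$ with $\Lambda(i)\ge18\Delta$ for some such choice. The algorithm computes polynomially many scores. By Lemma A.4 and a union bound, it outputs no incorrect pair and matches all of $V^\circ$.

It remains to prove (1). Suppose that the edges in (1) have total covariance more than $\varepsilon$. We derive a contradiction.

*Step 1: pruning.* Keep only these edges, and delete those with $c(e)<\eta(v_A(e)+v_B(e))$. Then repeatedly delete any node $i\in U$ whose current $c$-degree is below $\eta(d_{v_A}(i)+d_{v_B}(i)+1/|U|)$. The two stages remove covariance at most $2\eta$ and $5\eta$, so at least $\varepsilon/2$ remains.

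From now on, $c$ denotes its restriction to what remains. On the edges and nodes of its support, using $c^2\le v_Av_B$, we have for $v\in\{v_A,v_B\}$:
$$v(e)\ge\eta\,c(e),\qquad d_v(i)\le d_c(i)/\eta,\qquad d_c(i)\ge\eta\lambda N^\gamma.\tag{5}$$
Hence $Q_v\ge\eta^2Q_c$ entrywise, and Lemma A.5 applies to $c$. Fix the $t$ it provides.

Every remaining edge has an endpoint outside $V^\circ$, so the distribution $\pi\propto d_c$ satisfies
$$\pi(V^\circ)\le1/2.\tag{6}$$

*Step 2: good walks.* Call a walk *good* if it satisfies the conclusion of Lemma A.5, is spread for both $v_A$ and $v_B$, and has $\sqrt{Z_{v_A}Z_{v_B}}\le(2000/\varepsilon)Z_c$ at its ends. We claim that a stationary walk is good with probability at least $0.997$.

For each $I$ and $v$, the ratio $\beta_v(p;I)/\beta_c(p;I)$ has mean at most one. So all these ratios are at most $N^{\gamma/8}$ with probability $1-o(1)$. Together with (3) and $\min\{1,v(e)/\lambda\}\ge\eta c(e)/\lambda$, this gives spreadness.

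The ends of the walk have law $Z_c/\sum Z_c$. Since $\sum Z_c\ge\varepsilon$ and $\sum Z_v\le2$, the mean of $\sqrt{Z_{v_A}Z_{v_B}}/Z_c$ is at most $2/\varepsilon$. Markov's inequality proves the claim.

By (5) and the definition of $\beta$, every good walk satisfies
$$\sqrt{\beta_{v_A}(p)\beta_{v_B}(p)}\prod_{e\in p}\frac{c(e)}{\sqrt{v_A(e)v_B(e)}}\ \ge\ \eta^{2t-1}\frac{\varepsilon}{2000}\,\beta_c(p)\ \ge\ \eta^{3t}\beta_c(p).\tag{7}$$
Call a pair $(k,k')$ *good* if a $\beta_c$-bridge from $k$ to $k'$ is good with probability at least $1/2$. The ends of a stationary walk fail to be a good pair with probability at most $0.006$.

*Step 3: choosing the hub and seeds.* Draw $u\sim\pi$ and let $\nu=Q_c^t(u,\cdot)$. Draw $i,s_1,\dots,s_K$ independently from $\nu$. Averaged over $u$, the node $i$ has law $\pi$. By reversibility, any two draws from $\nu$ have the law of the ends of a stationary walk.

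Call $k$ *rich* if it forms a good pair with at least half of the seeds, and with a set of nodes of $\nu$-measure at least $3/4$. By Markov's inequality, a draw from $\nu$ fails to be rich with probability at most $(2+4)(0.006)=0.036$. By Markov's inequality again, the rich nodes have $\nu$-measure below $3/4$ with probability at most $0.144$.

So with probability at least $0.8$, the root $i$ is rich, the rich nodes have $\nu$-measure at least $3/4$, and $i,s_1,\dots,s_K$ are distinct. We show that $i\in V^\circ$ whenever this happens, which contradicts (6).

*Step 4: the signal.* Draw a random map $\psi$ from the template to $V$ as follows. Choose the type uniformly, draw the images of $k_1,\dots,k_D$ independently from $\nu$, and fill in the segments with independent $\beta_c$-bridges.

Given that one spine node is rich, the next is rich and forms a good pair with it with probability at least $1/2$. A rich spine node forms a good pair with its seed with probability at least $1/2$. A segment whose ends form a good pair is good with probability at least $1/2$. Hence all segments are good with probability at least $2^{-4D}$.

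By (3), a bridge is good and visits a prescribed node at a prescribed interior position with probability at most $N^{-\gamma/2}$. A spine node takes a prescribed value with probability at most $\xi$. So the probability that all segments are good but distinctness fails is at most $(L+K+1)^2N^{-\gamma/2}=o(2^{-4D})$. With probability at least $2^{-5D}\ge\eta^{tD}$, the map $\psi$ therefore has only good segments and is an embedding for both graphs.

For both weightings $v$ we have $\min\{Q_v^t(u,k),\zeta\}\ge\eta^{2t}\nu(k)$. By (7), the term of such a $\psi$ in $\Lambda(i)$ is thus at least $\eta^{8tD}$ times the probability of $\psi$ given its type. Summing over the $M$ types,
$$\Lambda(i)\ \ge\ M\eta^{9tD}\ =\ \sqrt M\,\frac{(\sqrt K\,\eta^{9t})^D}{K}\ \ge\ \sqrt M\,\frac{3^D}{K}\ \ge\ 18\Delta,$$
because $3^D\ge(\ln N)^{5.4}$. Hence $i\in V^\circ$. ∎

## B Proof of Theorem 2.2

We apply Lemma A.1 to graphs that join a prefix of a sentence to its next word. Let $\lambda_j=n^{-1-\gamma j/\ell}$.

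Fix a position $a\in[\ell]$, and reorder the positions in both languages so that $a$ comes first. For $1\le j<\ell$, form a graph on the disjoint union of $W^j$ and $W$, padded with isolated nodes to size $N=n^\ell$. The edge between a prefix and a word carries the sum of $(A_y,B_y)$ over all sentences $y$ that begin with that prefix followed by that word.

Different edges involve disjoint sets of sentences, and each summand is at most $\sqrt{\lambda_{j+1}}$ in absolute value. The learner can build each side of this graph from its input. Run Lemma A.1 on it with
$$\lambda=\lambda_{j+1},\qquad\gamma'=\gamma/(2\ell^2),\qquad\varepsilon'=\varepsilon/(2\ell^2).$$
Whenever two prefixes are matched, enter their first words in the dictionary. Do this for all $a$ and $j$.

Let $W^\circ$ consist of the first words of the prefixes in the resulting sets $V^\circ$. Soundness, completeness and the running time follow from Lemma A.1. Invariance holds because the definition of $V^\circ$ does not refer to node names. It remains to bound the common ground that $W^\circ$ misses.

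Fix $a$. Let $m_j(y)$ be the total common ground of the sentences that share their first $j$ words with $y$. The sentences with $m_1(y)\le\lambda_1$ have total common ground at most $n\lambda_1=n^{-\gamma/\ell}$. Since $m_\ell(y)=c(y)\le\lambda_\ell$, every other sentence has an index $1\le j<\ell$ with
$$m_j(y)>\lambda_j\quad\text{and}\quad m_{j+1}(y)\le\lambda_{j+1}.\tag{8}$$

In the $j$-th graph, let $U$ consist of all word nodes and all prefixes of mass above $\lambda_j$. Then $|U|\le n+1/\lambda_j\le2/\lambda_j$, so
$$\lambda_{j+1}|U|\le2n^{-\gamma/\ell}\le N^{-\gamma'}.$$
If $y$ satisfies (8) and its first word lies outside $W^\circ$, then its edge is counted in (1). Such sentences have total common ground at most $\varepsilon'$. Summing over $j$ and $a$ gives at most $\ell n^{-\gamma/\ell}+\ell^2\varepsilon'\le\varepsilon$. ∎

## C Proofs for the Models of Language

*Proof of Theorem 3.1.* If $\kappa=0$, then $O(|T|\log|T|)$ samples reveal the support of $\mu$ with high probability. If $\kappa>0$, then with high probability $\mu$ takes exactly two positive values. They differ by a factor of at least two and are at least $\kappa/|T|$. So $O(\kappa^{-1}|T|\log|T|)$ samples reveal the source grammar and which of its sentences are nonsense. On the target side, $n^\ell$ oracle queries do the same.

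In either case, the learner can form its input for the signals
$$A_y=\frac{\mathbf 1_{y\in T}\,(\mathbf 1_{y\in S}-1+\alpha)}{\sqrt{\alpha(1-\alpha)|T|}},\qquad B_y=\frac{\mathbf 1_{y\in P}\,(\mathbf 1_{y\in S}-1+\alpha)}{\sqrt{\alpha(1-\alpha)|P|}}.$$
This pair is $\gamma$-diffuse, and $c(y)=(|T||P|)^{-1/2}\ge\sqrt\delta/|T|$ on $T$.

Apply Theorem 2.2 with accuracy $\varepsilon\sqrt\delta/4$, and complete the dictionary arbitrarily. All sentences of $T$ are translated correctly outside a deterministic set $T'$ of size at most $\varepsilon|T|/4$. By Chernoff bounds, with probability $1-o(1)$ the set $T'$ contains at most an $\varepsilon$ fraction of each of $T\cap S$ and $T\setminus S$. Hence $\tau(T')\le\varepsilon$. ∎

*Proof of Theorem 3.2.* With high probability, $O(n^2\log n)$ samples and $n^2$ queries reveal both graphs. Condition on $R$ and $\star$, pad the source with unused words, and put
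$$A_y=\frac{\mathbf 1_{y\in R^2}\,(\mathbf 1_{y\in T}-p)}{r\sqrt{p(1-p)}},\qquad B_y=\frac{\mathbf 1_{y\in P}-p}{n\sqrt{p(1-p)}}.$$
This pair is $(\gamma/2)$-diffuse for large $n$. We have $c(y)=\alpha/(rn)$ on $R^2$, so the total common ground is $\alpha r/n\ge\delta^2$.

Theorem 2.2 with accuracy $\delta^2/2$ gives a set $W^\circ$ that meets $R$. Every permutation of $R$ preserves the variances and $c$. Hence $R\subseteq W^\circ$, and the whole dictionary is recovered. ∎

## D Related work

**Unsupervised translation.** The two language models and their sample complexity bounds are due to [GGKP23]. Nuhn and Ney [NN13] showed that optimal word-for-word decipherment under a bigram model is NP-hard in the worst case.

**Graph matching.** For correlated Erdős–Rényi graphs, Barak et al. [BCL+19] gave quasi-polynomial algorithms. Mao et al. [MWXY23] achieved polynomial time when the squared correlation exceeds Otter's constant. Ding and Li [DL23] handled every constant correlation at polynomial average degree, and Huang et al. [HJLL26] did so for dense high-dimensional geometric graphs. The latter propose inhomogeneous graphs as a direction for future work.

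Lemma A.1 treats every constant correlation for arbitrary known variance profiles of polynomial average degree, and the profiles may differ between the two graphs. By the symmetry argument of Appendix C, it includes the recovery guarantee of [DL23]. Theorem 2.2 extends it to relations of any fixed arity.

Ding, Fei and Wang [DFW23] also allow arbitrary edge probabilities, at correlation $1-O(\log^{-2}n)$. Their result is incomparable to ours, since they need neither knowledge of the probabilities nor polynomial degree.

**Techniques.** Amplifying correlation from constantly many guessed seeds is due to Ding and Li. Our template is a subdivided version of the seeded paths of length $\Theta(\log\log N)$ in [HJLL26]. Computing centered subgraph counts by color-coding follows [MWXY23]. Lemma A.3 is a quantitative form of the principle that small contractions imply Gaussian behavior [NP05]. The choice of scale in Lemma A.5 uses entropy increments, in the spirit of [KV83].

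## E Future Work

1. We do not know whether Theorem 3.1 holds at $\kappa=0$ when the grammars are unknown.
2. The exponent of the running time grows rapidly with $\ell$ and $1/\gamma$. Its dependence on sentence length may be removable.
3. Our translators preserve word order and ignore context. Finite-state transducers are a natural next family.
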